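\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[cm]{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ppt}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{One scalar control for all initial data: approximate null controllability\\ of quasilinear parabolic equations under an Osgood condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the equation $\partial_t y-\dv(F(|\nabla y|)\nabla y)=u(t)g(x)$ with Dirichlet conditions in a bounded connected Lipschitz domain of any dimension. The flux $sF(s)$ is continuous, nondecreasing, unbounded and vanishes only at $0$, and $g\geq0$ is any fixed nonzero function of $L^2$. We prove that a single scalar control $u$ can bring all initial data at once arbitrarily close to zero, in an arbitrarily short time, if and only if $\int_1^\infty ds/(sF(s))<\infty$. The positive result extends to even, anisotropic convex potentials which are only measurable in space. The state zero is reached exactly if the integral also converges at $0$. For the parabolic $p$-Laplacian with $p>2$ in a smooth domain, the cost is polynomial in the inverse of the accuracy. On the other hand, if $\int_1^\infty F(s)\,ds/s<\infty$, as for the $p$-Laplacian with $1<p<2$, global approximate null controllability fails even for distributed controls, unless the control region is dense.
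\end{abstract}

\section{Introduction}

We are interested in steering towards zero the solutions of
\begin{equation}\label{eq:main}
\left\{
\begin{array}{ll}
\partial_t y-\dv\left(F(|\nabla y|)\nabla y\right)=f&\text{ in } Q_T=(0,T)\times\Omega\\
y=0&\text{ on } \Sigma_T=(0,T)\times\partial\Omega\\
y(0)=y^0&\text{ in }\Omega.
\end{array}
\right.
\end{equation}
Throughout, $\Omega\subset\R^N$, $N\geq1$, is a bounded connected open set with Lipschitz boundary and $y^0\in L^2(\Omega)$. The norm and the inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. We make one assumption on $F:(0,\infty)\to(0,\infty)$:
\begin{enumerate}[label=(A)]
\item\label{A} the function $a(s)=sF(s)$, extended by $a(0)=0$, is continuous, nondecreasing and unbounded on $[0,\infty)$.
\end{enumerate}
The potential $\Phi(s)=\int_0^s a$ is then convex, and \eqref{eq:main} is a well-posed gradient flow (see Section~\ref{sec:free}). We call \emph{actuator} any $g\in L^2(\Omega)$ with $g\geq0$ and $g\not\equiv0$; its support may be arbitrarily small. The sources that we use to control the equation are
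\[
f(t,x)=u(t)g(x),
\]
where the actuator is given and only the scalar function $u$ can be chosen. For $N=2$ and $g=1$, this describes a generalized Newtonian fluid driven along a pipe by the pressure gradient $u$.

Most controllability results for quasilinear parabolic equations concern small data and distributed controls, see \cite{LZ,KLZ}. For gradient dependent coefficients, Fern\'andez-Cara, L\'imaco, Thamsten and Menezes \cite{FLTM} prove local null controllability when $N\leq3$ and the coefficient is smooth and nondegenerate, and they point out the difficulty of the global problem. For other nonlinear parabolic equations in one space dimension, there are global results with a few scalar controls. They cover slow diffusion \cite{CDDM}, equations of Burgers type \cite{Marbach,Robin} and, recently, the cubic heat equation \cite{LW}. In all these works the control depends on the initial datum.

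The closest work to ours is that of C\^indea and Lacour \cite{CL}. They assume that $\Phi$ is convex and that $F$ is smooth and lies between two functions of the form $k+C(\nu+s^2)^{(p-2)/2}$, with $k\geq0$ and $p>1$.\footnote{They also impose global integrability conditions, which we read as local ones, in the spirit of \cite[Remark 3.1]{CL}. Taken literally these cannot hold, because they require a power of the positive increasing function $\Phi$ to be integrable on $\R_+$.} Their main result \cite[Theorem 1.2]{CL} asserts that, for each $y^0$, $T$ and $\varepsilon$, some smooth distributed control $f=\chi_\omega(x)\varphi(t,x)$, localized in an open set $\omega$, gives $\|y(T)\|\leq\varepsilon$. The same is asserted for the $p$-Laplacian with $\frac32<p<3$.

We strengthen this conclusion in two ways: the control is scalar, and it is the same for all initial data. Our main theorem identifies exactly the functions $F$ for which this is possible.

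\begin{thm}\label{thm:main}
Under assumption \ref{A}, the following statements are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\displaystyle\int_1^\infty\frac{ds}{sF(s)}<\infty$.
\item For every actuator $g$, every $T>0$ and every $\varepsilon>0$, there is $u\in C_c^\infty(0,T)$ such that the solutions of \eqref{eq:main} with $f=ug$ satisfy
\[
\sup_{y^0\in L^2(\Omega)}\|y(T)\|\leq\varepsilon .
\]
\item There are $T>0$ and $f\in L^2(Q_T)$ such that $\sup_{y^0\in L^2(\Omega)}\|y(T)\|<\infty$.
\end{enumerate}
\end{thm}

With $g=\chi_\omega^2$ and $\varphi=u\chi_\omega$, we obtain in particular the conclusion of \cite[Theorem 1.2]{CL} for all $p>2$. Condition (i) also allows $F(s)=\log^\beta(2+s)$ with $\beta>1$, as well as exponential growth. Property (ii) is a nonlinear effect. For the heat equation in a ball with $N\geq2$, every $g$ is orthogonal to some eigenfunction, so scalar controls fail even if they may depend on $y^0$.

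The implication (i)$\Rightarrow$(ii) needs neither isotropy nor regularity. Consider
\begin{equation}\label{eq:gen}
\partial_t y-\dv\partial_\xi W(x,\nabla y)\ni f\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(0)=y^0,
\end{equation}
where $W:\Omega\times\R^N\to[0,\infty)$ satisfies the following assumptions:
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $W$ is measurable in $x$, convex and even in $\xi$, and $W(x,0)=0$;
\item\label{H2} there are $K\geq1$ and a continuous nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, with
\[
\Phi(|\xi|)-K\leq W(x,\xi)\leq K\Phi(K|\xi|)+K;
\]
\item\label{H3} $\int_1^\infty s\,ds/\Phi(s)<\infty$.
\end{enumerate}

\begin{thm}\label{thm:gen}
Assume \ref{H1}--\ref{H3}. For every actuator $g$, every $T>0$ and every $\varepsilon>0$, there is $u\in C_c^\infty(0,T)$ such that, for all $y^0\in L^2(\Omega)$, the solution of \eqref{eq:gen} with $f=ug$ satisfies
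\[
\|y(T)\|\leq\varepsilon\qquad\text{and}\qquad\int_\Omega W(x,\nabla y(T))\,dx\leq\varepsilon .
\]
\end{thm}

As observed in \cite[Theorem 1.3]{CL}, a finite stopping time turns approximate null controllability into exact null controllability. Here this gives the following result.

\begin{thm}\label{thm:exact}
Assume \ref{H1}--\ref{H3}, and also that $W(x,\xi)\geq\Phi(|\xi|)$ and $\int_0^1s\,ds/\Phi(s)<\infty$. For every actuator $g$ and every $T>0$, there is $u\in C_c^\infty(0,T)$ such that all solutions of \eqref{eq:gen} with $f=ug$ satisfy $y(T)=0$. This applies to \eqref{eq:main} when \ref{A} holds and $\int_0^\infty ds/(sF(s))<\infty$.
\end{thm}

Two examples are $F(s)=s^{p-2}+s^{q-2}$ with $1<q<2<p$, and the Herschel--Bulkley potential $W=|\xi|+|\xi|^p$ with $p>2$. For the $p$-Laplacian with $p>2$, one control cannot bring all data exactly to zero (Remark~\ref{rem:notexact}), but the approximate control has a polynomial cost.

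\begin{thm}\label{thm:cost}
Let $F(s)=s^{p-2}$ with $p>2$, let $\partial\Omega$ be smooth and let $g$ be an actuator. Put $\alpha=\frac1{p-2}$ and $\gamma=(\alpha+1)\left(1+\alpha+\frac{\alpha p}{N}\right)$. There is $C=C(\Omega,p,g)$ such that, for every $T>0$ and every integer $n\geq1$, one can find a step function $u$ with at most $n$ sign changes for which the solutions of \eqref{eq:main} with $f=ug$ satisfy
\[
\sup_{y^0\in L^2(\Omega)}\|y(T)\|\leq C\,T^{-\alpha}n^{-\alpha p/N},\qquad\|u\|_{L^\infty(0,T)}\leq C\,T^{-\alpha-1}n^{\gamma}.
\]
\end{thm}

When the diffusion is weak at large gradients, even distributed controls depending on $y^0$ are insufficient.

\begin{thm}\label{thm:neg}
Assume \ref{A} and $\int_1^\infty F(s)\,ds/s<\infty$. Let $T>0$ and $B(x_0,2R)\subset\Omega$. There is $L=L(F,N,R,T)$ with the following property. If $f\in L^2(Q_T)$ vanishes on $(0,T)\times B(x_0,2R)$, and $y^0\geq M$ on $B(x_0,2R)$ for a constant $M$, then the solution of \eqref{eq:main} satisfies $y(T)\geq M-L$ on $B(x_0,R/2)$.
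\end{thm}

Theorem~\ref{thm:main} and Theorem~\ref{thm:neg}, the latter with $M$ large, give at once the following alternative for power laws.

\begin{coro}\label{coro}
Let $F(s)=(\nu+s^2)^{(p-2)/2}$ with $\nu\geq0$. If $p>2$, property {\rm(ii)} of Theorem~\ref{thm:main} holds. If $1<p<2$ and the open set $\omega$ is not dense in $\Omega$, then for every $T>0$ there is a nonnegative $y^0\in C_c^\infty(\Omega)$ such that $\|y(T)\|\geq1$ for all $f\in L^2(Q_T)$ vanishing outside $(0,T)\times\omega$.
\end{coro}

The second assertion disproves \cite[Corollaries 1.1 and 1.2]{CL} in the range $\frac32<p<2$. It also disproves \cite[Theorem 1.2]{CL}, read as above, when $p<2$ and $k=0$. The argument in \cite{CL} needs a bound on the controls that is uniform in a regularization parameter, whereas the known observability constants depend on derivatives of the diffusion coefficient. We use no result from that paper. We also make no claim about controls depending on $y^0$ when the integrals in Theorems~\ref{thm:main} and~\ref{thm:neg} both diverge.

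Our proof uses no linearization and no unique continuation. A large positive pulse, followed by a pause, sends every solution close to one and the same state, so it erases the initial datum. We then consider trains of $n+1$ signed pulses, at least one of which has full strength. These trains form an $n$-dimensional sphere, and the Borsuk--Ulam theorem provides one that cancels the first $n$ Fourier coefficients of the final state. A universal bound makes the remaining part small.

Several ingredients have precedents. Passing through large states is in the spirit of Coron's return method \cite{Coron}. It is combined with the comparison principle in \cite{Marbach}, and comparison is also central in \cite{LeBalch,LW}. The state reached after a pulse is the analogue of the ``friendly giant'' of the porous medium equation \cite{DK}. For the $p$-Laplacian, the spreading of infinite values of supersolutions is studied in \cite{KLP}. Cancelling $n$ linear moments with Borsuk's theorem goes back to the Hobby--Rice theorem, see \cite{Pinkus}. Barriers obstructing controllability are classical for semilinear equations \cite{AT}, as are local bounds for the singular $p$-Laplacian \cite{DiB}. To our knowledge, the use of a sphere of controls which all erase the initial datum is new.

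Section~\ref{sec:free} collects the facts we need about the flow. Theorems~\ref{thm:gen} and~\ref{thm:exact} are proved in Section~\ref{sec:control}, and Theorem~\ref{thm:cost} in Section~\ref{sec:cost}. Section~\ref{sec:neg} completes the proof of Theorem~\ref{thm:main} and proves Theorem~\ref{thm:neg}. Inequalities between functions hold almost everywhere, and constants $C$ may change from line to line.

\section{Comparison principles and universal bounds}\label{sec:free}

Equation \eqref{eq:main} is \eqref{eq:gen} with $W(x,\xi)=\Phi(|\xi|)$ and $\Phi(s)=\int_0^sa$. Under \ref{A}, assumptions \ref{H1} and \ref{H2} hold and $\Phi(s)/s\to\infty$. Since $\frac s2a(\frac s2)\leq\Phi(s)\leq sa(s)$, we have
\begin{equation}\label{eq:aPhi}
\frac1{a(s)}\leq\frac{s}{\Phi(s)}\leq\frac2{a(s/2)},
\end{equation}
so \ref{H3} is equivalent to condition (i) of Theorem~\ref{thm:main}. For a general $\Phi$ as in \ref{H2}, we have $\int_{s/2}^s\rho\,d\rho/\Phi(\rho)\geq 3s^2/(8\Phi(s))$. Thus \ref{H3} implies
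\begin{equation}\label{eq:superquad}
\Phi(s)/s^2\to\infty\qquad(s\to\infty).
\end{equation}

In both settings, define on $L^2(\Omega)$ the energy $\E(v)=\int_\Omega W(x,\nabla v)\,dx$ if $v\in W^{1,1}_0(\Omega)$, and $\E(v)=+\infty$ otherwise. It is convex and even, and it is finite on $C_c^\infty(\Omega)$. It is lower semicontinuous, because $\Phi$ is superlinear and sequences of bounded energy therefore have equi-integrable gradients.

We use the following facts from \cite[Chapter III]{Brezis}. For $y^0\in L^2(\Omega)$ and $f\in L^2(Q_T)$, there is a unique $y\in C([0,T];L^2(\Omega))\cap H^1_{\rm loc}((0,T];L^2(\Omega))$ with $y(0)=y^0$ such that, for a.e.\ $t$, $\E(y)<\infty$ and
\begin{equation}\label{eq:VI}
(f-\partial_ty,v-y)\leq\E(v)-\E(y)\qquad(v\in L^2(\Omega)).
\end{equation}
The function $\E(y)$ is integrable on $(0,T)$ and locally absolutely continuous on $(0,T]$. When $f=0$, it satisfies $\frac d{dt}\E(y)=-\|\partial_ty\|^2$. This is our notion of solution; for power laws it is the usual weak solution. Since $\E$ is even, the map $(y^0,f)\mapsto y$ is odd.

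Let $y,z$ be solutions with sources $f,h$. Test \eqref{eq:VI} for $y$ with $\min(y,z)$ and for $z$ with $\max(y,z)$, and add. The energies cancel, and we obtain
\begin{equation}\label{eq:contr}
\|(y-z)_+(t)\|\leq\|(y-z)_+(s)\|+\int_s^t\|(f-h)_+\|\,dt'\qquad(s\leq t).
\end{equation}
In particular the flow preserves order. Testing with $z$ and $y$ instead gives \eqref{eq:contr} without the positive parts, which we call the \emph{contraction estimate}. Let $S(t)$ be the semigroup for $f=0$. For $y(t)=S(t)y^0$, the choice $v=0$ and the decay of the energy give
\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\|y\|^2\leq-\E(y),\qquad\E(S(t)y^0)\leq\frac{\|y^0\|^2}{2t}.
\end{equation}

For \eqref{eq:main} we will also compare solutions with explicit functions. We write $A(\xi)=F(|\xi|)\xi$, with $A(0)=0$.

\begin{lem}\label{lem:comp}
Assume \ref{A} and let $y$ solve \eqref{eq:main}. Let $v$ be Lipschitz on $[t_0,t_1]\times\overline\Omega$, with $v\leq0$ on $\partial\Omega$ and $v(t_0)\leq y(t_0)$. Suppose that $w=(v-y)_+$ satisfies, for a.e.\ $t$,
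\begin{equation}\label{eq:sub}
\int_\Omega\big((\partial_tv-f)w+A(\nabla v)\cdot\nabla w\big)\,dx\leq0 .
\end{equation}
Then $v\leq y$ on $[t_0,t_1]$.
\end{lem}

\begin{proof}
For a.e.\ $t$ we have $w\in W^{1,1}_0(\Omega)$. By \eqref{eq:VI} tested with $y+w$, by convexity and by \eqref{eq:sub},
\[
(f-\partial_ty,w)\leq\int_{\{w>0\}}\big(\Phi(|\nabla v|)-\Phi(|\nabla y|)\big)dx\leq\int_\Omega A(\nabla v)\cdot\nabla w\,dx\leq(f-\partial_tv,w).
\]
Hence $\|w\|^2$ is nonincreasing, and it vanishes at $t_0$.
\end{proof}

\begin{ppt}\label{ppt:univ}
Assume \ref{H1}--\ref{H3} and let $t>0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item The set $S(t)L^2(\Omega)$ is bounded in $H^1_0(\Omega)$.
\item The limit $U(t)=\lim_{k\to\infty}S(t)k$, taken over constant initial data $k$, exists in $L^2(\Omega)$. It satisfies $|S(t)y^0|\leq U(t)$ for all $y^0$, and $U(t+s)=S(s)U(t)$ for $s\geq0$.
\item Under the assumptions of Theorem~\ref{thm:exact}, there is $\varepsilon>0$ such that $S(t)y^0=0$ whenever $\|y^0\|\leq\varepsilon$.
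\end{enumerate}
\end{ppt}

\begin{proof}
Let $r=\frac{2N}{N+1}\in[1,2)$, so that $\|v\|^r\leq C_S\int_\Omega|\nabla v|^r$ for $v\in W^{1,r}_0(\Omega)$. For $s>0$, put $J(s)=\int_{s/2}^\infty\rho^{r-1}d\rho/\Phi(\rho)$, which is finite by \ref{H3}. If $\ell\geq s$, keeping only the interval $(\ell/2,\ell)$ gives $J(s)\geq\ell^r/(4\Phi(\ell))$. Therefore
\[
\ell^r\leq s^r+4J(s)\Phi(\ell)\qquad(\ell\geq0).
\]
Let $v\neq0$ have finite energy. Take $\ell=|\nabla v|$ and $s=\kappa\|v\|$, where $C_S|\Omega|\kappa^r=\frac12$, and integrate over $\Omega$. This gives
\begin{equation}\label{eq:Psi}
\int_\Omega\Phi(|\nabla v|)\,dx\geq\Psi(\|v\|),\qquad\text{where }\ \Psi(s)=\frac{s^r}{8C_SJ(\kappa s)}.
\end{equation}
The function $\Psi$ is continuous, increasing and unbounded. Since $r<2$, Fubini's theorem yields, for $R\geq0$,
\begin{equation}\label{eq:fubini}
\int_R^\infty\frac{s\,ds}{\Psi(s)}\leq8C_S\int_{\kappa R/2}^\infty\frac{\rho^{r-1}}{\Phi(\rho)}\int_0^{2\rho/\kappa}s^{1-r}ds\,d\rho=C\int_{\kappa R/2}^\infty\frac{\rho\,d\rho}{\Phi(\rho)}.
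\end{equation}

(a) Fix $R_0>0$ with $\Psi(R_0)\geq2K|\Omega|$ and let $y=S(\cdot)y^0$, whose norm is nonincreasing. If $\|y(t)\|\geq R_0$, then \eqref{eq:energy}, \ref{H2} and \eqref{eq:Psi} give $\frac d{dt}\|y\|^2\leq-\Psi(\|y\|)$ on $(0,t)$. Hence $t\leq2\int_{\|y(t)\|}^\infty s\,ds/\Psi(s)$. By \eqref{eq:fubini} and \ref{H3}, this bounds $\|y(t)\|$ independently of $y^0$. The same holds at time $t/2$, so \eqref{eq:energy} bounds $\E(y(t))$. We conclude with \ref{H2} and \eqref{eq:superquad}.

(b) The sequence $S(t)k$ is nondecreasing and bounded in $L^2(\Omega)$, so it converges. By \eqref{eq:contr}, $\|(S(t)y^0-S(t)k)_+\|\leq\|(y^0-k)_+\|\to0$. Thus $S(t)y^0\leq U(t)$, and the lower bound follows by oddness. The last identity follows from the continuity of $S(s)$.

(c) Now $\E(v)\geq\Psi(\|v\|)$ for $v\neq0$. If $S(t)y^0\neq0$, then $t\leq\int_0^{\|y^0\|}s\,ds/\Psi(s)$. By \eqref{eq:fubini} with $R=0$, this integral tends to $0$ with $\|y^0\|$.
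\end{proof}

\section{Controllability of the quasilinear equation}\label{sec:control}

In this section \ref{H1}--\ref{H3} hold and $g$ is an actuator. We first show that a large source is felt in the whole domain immediately, although the equation may be degenerate. As in De Giorgi's regularity theory, the point is that a Sobolev function cannot jump.

\begin{lem}\label{lem:sat}
Let $I=(t_0,t_1)$, let $\theta\in L^\infty(I)$ be positive and let $z^0\in L^2(\Omega)$. For each integer $\lambda\geq1$, let $z_\lambda$ be the solution on $I$ with source $\lambda\theta g$ and $z_\lambda(t_0)=z^0$. Then $z_\lambda$ increases to $+\infty$ a.e.\ in $I\times\Omega$ as $\lambda\to\infty$.
\end{lem}

\begin{proof}
By \eqref{eq:contr}, $z_\lambda$ increases to a function $Z$ with values in $(-\infty,+\infty]$. Let $\eta=K^{-1}\dist(\cdot,\partial\Omega)$, $M\geq1$ and $w=(M\eta-z_\lambda)_+$. Test \eqref{eq:VI} with $z_\lambda+w=\max(z_\lambda,M\eta)$. Since $K|\nabla\eta|\leq1$, assumption \ref{H2} gives
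\[
\frac12\frac d{dt}\|w\|^2+\lambda\theta\,(g,w)+\int_{\{w>0\}}\Phi(|\nabla z_\lambda|)\,dx\leq K|\Omega|\,(\Phi(M)+2).
\]
We have $\|w(t_0)\|^2\leq CM^2$, and $M^2\leq C\Phi(M)$ by \eqref{eq:superquad}. Integrating over $I$, we find
\begin{equation}\label{eq:cacc}
\lambda\iint_{I\times\Omega}\theta gw\,dx\,dt+\iint_{\{w>0\}}\Phi(|\nabla z_\lambda|)\,dx\,dt\leq C\Phi(M),
\end{equation}
with $C$ independent of $\lambda$ and $M$. Letting $\lambda\to\infty$ in the first term shows that $\theta g\,(M\eta-Z)_+=0$ for every $M$. Hence
\begin{equation}\label{eq:ong}
Z=+\infty\quad\text{a.e.\ on }I\times\{g>0\}.
\end{equation}

By \eqref{eq:superquad}, for each integer $j\geq1$ the function $\Phi(s)/s^2$ attains its minimum over $[j,\infty)$ at some point $M_j$. Then
\[
\frac{s^2}{M_j^2}\leq1+\frac{\Phi(s)}{\Phi(M_j)}\qquad(s\geq0).
\]
With the second term of \eqref{eq:cacc}, this shows that the functions $(\eta-z_\lambda/M_j)_+$ are bounded in $L^2(I;H^1(\Omega))$, uniformly in $\lambda$ and $j$. They are dominated by $\eta+|z_1|$. Letting first $\lambda\to\infty$ and then $j\to\infty$, we obtain
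\[
\eta\,\one_{\{Z<\infty\}}\in L^2(I;H^1(\Omega)).
\]
So, for a.e.\ $t$, the function $\one_{\{Z(t)<\infty\}}$ belongs to $H^1_{\rm loc}(\Omega)$. It takes only two values, so its gradient vanishes, and it is constant because $\Omega$ is connected. By \eqref{eq:ong} the constant is $0$.
\end{proof}

It follows that one pulse erases the initial datum.

\begin{ppt}\label{ppt:pulse}
Let $\tau>0$, and let $\theta$ be bounded, positive on $(\tau,2\tau)$ and zero elsewhere. For integers $\lambda\geq1$, the solutions $y_\lambda$ with source $\lambda\theta g$ and initial datum $y^0$ satisfy
\[
\lim_{\lambda\to\infty}\ \sup_{y^0\in L^2(\Omega)}\|y_\lambda(3\tau)-U(\tau)\|=0 .
\]
\end{ppt}

\begin{proof}
Let $z_\lambda$ be the solution on $[\tau,3\tau]$ with the same source and $z_\lambda(\tau)=-U(\tau)$. The source vanishes on $(0,\tau)$ and on $(2\tau,3\tau)$. So Proposition~\ref{ppt:univ}(b) and \eqref{eq:contr} give, for every $y^0$,
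\[
z_\lambda(3\tau)\leq y_\lambda(3\tau)\leq U(\tau).
\]
It remains to prove that $z_\lambda(3\tau)\to U(\tau)$. By Lemma~\ref{lem:sat}, for a.e.\ $s\in(\tau,2\tau)$, $z_\lambda(s)$ increases to $+\infty$ a.e.\ in $\Omega$. Fix such an $s$ and a constant $k$. Since the source is nonnegative, \eqref{eq:contr} and dominated convergence give
\[
\|(S(3\tau-s)k-z_\lambda(3\tau))_+\|\leq\|(k-z_\lambda(s))_+\|\to0\qquad(\lambda\to\infty).
\]
As $U(\tau)-z_\lambda(3\tau)\geq0$, we deduce that
\[
\limsup_{\lambda\to\infty}\|U(\tau)-z_\lambda(3\tau)\|\leq\|U(\tau)-S(3\tau-s)k\|.
\]
When $k\to\infty$, the right-hand side tends to $\|U(\tau)-S(2\tau-s)U(\tau)\|$. This tends to $0$ as $s\to2\tau$.
\end{proof}

We turn to the topological step. Let $\mu_1\leq\mu_2\leq\cdots$ be the Dirichlet eigenvalues of $-\Delta$ in $\Omega$, with orthonormal eigenfunctions $e_1,e_2,\dots$. The Borsuk--Ulam theorem \cite{Borsuk} states that every continuous odd map from the sphere $S^n$ to $\R^n$ has a zero.

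\begin{lem}\label{lem:BU}
Let $T>0$, $n\geq1$, $\tau=\frac{T}{6(n+1)}$ and $\lambda>0$, and let $\theta\in L^\infty(\R)$ vanish outside $[\tau,2\tau]$. Suppose that any two solutions on $[0,3\tau]$ with source $\lambda\theta g$ are at distance at most $d$ in $L^2(\Omega)$ at time $3\tau$. Then there is $\sigma\in[-1,1]^{n+1}$ such that the control
\begin{equation}\label{eq:train}
u_\sigma(t)=\lambda\sum_{j=0}^n\sigma_j\,\theta(t-3j\tau),
\end{equation}
which is supported in $(0,T/2)$, has the following property. If $z$ is the solution with source $u_\sigma g$ and $z(0)=0$, and $y$ is any solution with the same source, then
\begin{equation}\label{eq:BU}
\mu_{n+1}\|z(T)\|^2\leq\|\nabla z(T)\|^2\qquad\text{and}\qquad\|y(T)-z(T)\|\leq d .
\end{equation}
\end{lem}

\begin{proof}
Let $\Gamma=\{\sigma\in\R^{n+1}:\max_j|\sigma_j|=1\}$. Radial projection is an odd homeomorphism from $\Gamma$ to $S^n$. For $\sigma\in\Gamma$, let $z_\sigma$ be the solution with source $u_\sigma g$ starting from $0$. The map
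\[
\Gamma\ni\sigma\longmapsto\big((z_\sigma(T),e_i)\big)_{1\leq i\leq n}\in\R^n
\]
is odd, and it is continuous by the contraction estimate. It therefore vanishes at some $\sigma\in\Gamma$, which gives the first inequality.

Choose $j$ with $|\sigma_j|=1$. On $[3j\tau,3(j+1)\tau]$ the source is a time translate of $\pm\lambda\theta g$. By the hypothesis and by oddness, $\|y-z\|\leq d$ at time $3(j+1)\tau$. The contraction estimate preserves this inequality up to time $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Proposition~\ref{ppt:univ}(a), the number $C_T=\sup_{v\in L^2(\Omega)}\|\nabla S(T/2)v\|$ is finite. First choose $n$ with $C_T\mu_{n+1}^{-1/2}\leq\varepsilon/2$; this fixes $\tau$. Next choose $\theta\in C^\infty(\R)$, positive on $(\tau,2\tau)$ and zero elsewhere. Finally, by Proposition~\ref{ppt:pulse}, choose $\lambda$ so that the hypothesis of Lemma~\ref{lem:BU} holds with $d=\varepsilon/2$.

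The resulting control $u_\sigma$ belongs to $C_c^\infty(0,T/2)$ and does not depend on $y^0$. Since $z(T)=S(T/2)z(T/2)$, the inequalities \eqref{eq:BU} give
\[
\|y(T)\|\leq\|z(T)\|+\frac\varepsilon2\leq C_T\mu_{n+1}^{-1/2}+\frac\varepsilon2\leq\varepsilon .
\]
To bound the energy as well, apply this result on $(0,T/2)$ with accuracy $\min(\varepsilon,\sqrt{\varepsilon T})$, extend the control by zero, and use \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\varepsilon$ from Proposition~\ref{ppt:univ}(c) with $t=T/2$. Apply Theorem~\ref{thm:gen} on $(0,T/2)$ and extend the control by zero. The assertion on \eqref{eq:main} follows from \eqref{eq:aPhi}.
\end{proof}

\begin{remark}\label{rem:sign}
The sign condition on $g$ cannot be removed from Theorem~\ref{thm:gen}. Let $N=1$, $p>2$ and $W=k(x)|\xi|^p/p$ with $k(x)\in\{1,2\}$. We build $k$ together with a solution of $-q'=\psi$, where $q=k|\psi'|^{p-2}\psi'$. Starting from a maximum of $\psi$, take $k=1$ from each extremum to the next zero, and $k=2$ from each zero to the next extremum. The quantity $\frac{p-1}{p}k^{-1/(p-1)}|q|^{p/(p-1)}+\frac12\psi^2$ is constant on each piece. So the heights $m$ of successive extrema decrease by the factor $2^{-1/(2p-2)}$, and the distances between them are proportional to $m^{1-2/p}$. Thus $\psi$ and $q$ tend to $0$ at a finite distance.

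Even reflection and extension by zero give a compactly supported solution, whose support is small if the first height is small. Place two copies $\psi_1,\psi_2$ with disjoint supports in $\Omega$, and take $g=\psi_1$ and $y^0=\psi_2$. Then $y=m_1(t)\psi_1+m_2(t)\psi_2$, where $m_1'+|m_1|^{p-2}m_1=u$ and $m_2'+m_2^{p-1}=0$. The second term never vanishes and does not depend on $u$.
\end{remark}

\section{Cost of the control for the parabolic \texorpdfstring{$p$}{p}-Laplacian}\label{sec:cost}

Here $F(s)=s^{p-2}$ with $p>2$, the boundary is smooth, and $\Delta_pv=\dv(|\nabla v|^{p-2}\nabla v)$. Note that $\alpha(p-1)=\alpha+1$. We use two classical facts on the solution $\psi\in W^{1,p}_0(\Omega)$ of $-\Delta_p\psi=h$ with $h\in L^\infty(\Omega)$. First, $\psi$ is bounded in some $C^{1,\beta}(\overline\Omega)$, $\beta>0$, in terms of $\|h\|_{L^\infty}$ \cite{Lieberman}. Second, if $h\geq0$ and $h\not\equiv0$, then $\psi>0$ in $\Omega$ and its outward normal derivative is negative on $\partial\Omega$ \cite{Vazquez}.

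The next lemma is a quantitative form of Proposition~\ref{ppt:pulse}.

\begin{lem}\label{lem:quant}
There are $\rho_0,C>0$, depending only on $\Omega$, $p$ and $g$, with the following property. Let $\tau>0$, $\rho\geq\rho_0$ and $\lambda=\rho^{p-1}\tau^{-\alpha-1}$. Then any two solutions on $[0,3\tau]$ with source $\lambda\one_{(\tau,2\tau)}g$ are at distance at most $C\rho^{2-p}\tau^{-\alpha}$ in $L^2(\Omega)$ at time $3\tau$.
\end{lem}

\begin{proof}
The scaling $S(t)(ky^0)=kS(k^{p-2}t)y^0$, $k>0$, gives $U(t)=t^{-\alpha}V$ with $V=U(1)$. Let $\zeta\in W^{1,p}_0(\Omega)$ solve $-\Delta_p\zeta=1$, and let $C_1^{p-2}=\alpha\|\zeta\|_{L^\infty}$. For $s>0$, the function $-C_1(t+s)^{-\alpha}\zeta$ is a subsolution of the equation with $f=0$. At $t=0$ it lies below any given $y^0\in C_c^\infty(\Omega)$, provided $s$ is small. By Lemma~\ref{lem:comp}, oddness and density, $|S(1)y^0|\leq C_1\zeta$ for all $y^0$. Hence $0\leq V\leq C\dist(\cdot,\partial\Omega)$.

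Let $g_1=\min(g,1)$ and let $\psi_\delta\in W^{1,p}_0(\Omega)$ solve $-\Delta_p\psi_\delta=g_1-\delta$. By compactness and uniqueness, $\psi_\delta\to\psi_0$ in $C^1(\overline\Omega)$ as $\delta\to0$. The second fact above, applied to $\psi_0$, lets us fix $\delta>0$ such that $\psi_\delta$ is bounded below by a positive multiple of $\dist(\cdot,\partial\Omega)$. Then $\psi_\delta\geq cV$ for some $c>0$.

Let $y$ be any solution with the given source, and set
\[
v(t)=\rho\tau^{-\alpha}\psi_\delta+\delta\lambda(t-2\tau)\qquad(\tau\leq t\leq2\tau).
\]
Then $\partial_tv-\Delta_pv=\lambda g_1\leq\lambda g$, and $v\leq0$ on $\partial\Omega$. Since $p>2$, there is $\rho_0$ such that, for $\rho\geq\rho_0$,
\[
v(\tau)=\tau^{-\alpha}(\rho\psi_\delta-\delta\rho^{p-1})\leq-\tau^{-\alpha}V\leq y(\tau).
\]
Lemma~\ref{lem:comp} yields $y(2\tau)\geq c\rho\tau^{-\alpha}V=U(s)$, where $s=(c\rho)^{2-p}\tau$. Consequently $U(\tau+s)\leq y(3\tau)\leq U(\tau)$. The lemma follows from $\|U(\tau)-U(\tau+s)\|\leq\alpha s\tau^{-\alpha-1}\|V\|$.
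\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Apply Lemmas~\ref{lem:BU} and~\ref{lem:quant} with $\theta=\one_{(\tau,2\tau)}$ and $\rho=\rho_0n^{\alpha^2(1+p/N)}$. As $\tau\geq T/(12n)$, we get
\[
d\leq CT^{-\alpha}n^{-\alpha p/N},\qquad\lambda\leq CT^{-\alpha-1}n^\gamma .
\]
The control \eqref{eq:train} is bounded by $\lambda$ and has at most $n$ sign changes. It remains to estimate $\|z(T)\|$, which we may assume positive.

We use the classical monotonicity of the Rayleigh quotient. On $[T/2,T]$ there is no source. There, $H=\|z\|^2>0$ and $D=\int_\Omega|\nabla z|^p$ satisfy
\[
H'=-2D,\qquad D'=-p\|\partial_tz\|^2,\qquad D^2=(\partial_tz,z)^2\leq H\|\partial_tz\|^2 .
\]
So $\mathcal R=DH^{-p/2}$ satisfies $\mathcal R'=pH^{-p/2-1}(D^2-H\|\partial_tz\|^2)\leq0$. By \eqref{eq:BU} and H\"older's inequality, $\mathcal R(T)\geq|\Omega|^{1-p/2}\mu_{n+1}^{p/2}$. Since $(H^{1-p/2})'=(p-2)\mathcal R$, we obtain
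\[
\|z(T)\|^{2-p}\geq\frac{(p-2)T}2\,|\Omega|^{1-p/2}\mu_{n+1}^{p/2}.
\]
Weyl's bound $\mu_{n+1}\geq n^{2/N}/C$ now gives $\|z(T)\|\leq CT^{-\alpha}n^{-\alpha p/N}$.
\end{proof}

\begin{remark}\label{rem:notexact}
For the $p$-Laplacian with $p>2$, no source $f\in L^2(Q_T)$ brings all data exactly to zero. Let $y_1\geq y_2$ be the solutions starting from $1$ and $0$. Their difference $w$ solves $\partial_tw=\dv(B\nabla w)$, where $B$ is symmetric and nonnegative, and $|B|\leq C(|\nabla y_1|+|\nabla y_2|)^{p-2}\in L^1(Q_T)$. For $0\not\equiv\eta\in C_c^\infty(\Omega)$ and $\delta>0$, testing with $\eta^2/(w+\delta)$ and completing the square gives
\[
\frac d{dt}\int_\Omega\eta^2\log(w+\delta)\,dx\geq-\int_\Omega B\nabla\eta\cdot\nabla\eta\,dx .
\]
So $\int_\Omega\eta^2\log(w(T)+\delta)$ stays bounded below as $\delta\to0$, and $w(T)\neq0$.
\end{remark}

\section{Obstructions to controllability}\label{sec:neg}

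In this section we assume \ref{A}, and $B_R$ is the ball of radius $R$ centred at the origin. For $\sigma\geq0$, let $b(\sigma)=\min\{s\geq0:a(s)=\sigma\}$. The function $b$ is nondecreasing, locally bounded and unbounded, and
\begin{equation}\label{eq:b}
a(b(\sigma))=\sigma,\qquad b(\sigma)\leq s\iff\sigma\leq a(s).
\end{equation}

\begin{ppt}\label{ppt:nobound}
If $\int_1^\infty ds/a(s)=\infty$, then $S(T)L^2(\Omega)$ is unbounded in $L^2(\Omega)$ for every $T>0$.
\end{ppt}

\begin{proof}
We may assume that $B_{2R}\subset\Omega$. Let $h(\rho)=\min\{\rho/R,(R/\rho)^{N-1}\}$ and, for integers $k\geq0$,
\[
\psi_k(x)=\int_{|x|}^{2R}b(2^kh(\rho))\,d\rho,\qquad m_k=\int_R^{2R}b(2^kh(\rho))\,d\rho\geq R\,b(2^{k+1-N}).
\]
The function $\psi_k$ is Lipschitz, it is nonpositive outside $B_{2R}$, and $\psi_k\geq m_k$ on $B_R$. The positive parts $(\psi_k)_+$ increase with $k$, and $\psi_k-\psi_{k-1}\geq m_k-m_{k-1}\geq0$ on $B_R$. Since $A(\nabla\psi_k)=-2^kh(|x|)x/|x|$, we have
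\begin{equation}\label{eq:psik}
-\dv A(\nabla\psi_k)=\frac{2^kN}{R}\one_{B_R}.
\end{equation}

For $k\geq1$ put $\tau_k=R\,2^{-k}(m_k-m_{k-1})/N$. Let $y\geq0$ be a solution with $f=0$ and $y(t_0)\geq\psi_k$. We claim that $y\geq\psi_{k-1}$ on $[t_0,t_0+\tau_k]$. Lemma~\ref{lem:comp} gives $y(t)\geq\psi_k-2^kN(t-t_0)/R$, which proves the claim in $B_R$. Thus $(\psi_{k-1}-y)_+$ vanishes in $B_R$ during this time interval. By \eqref{eq:psik}, inequality \eqref{eq:sub} then holds for $v=\psi_{k-1}$, and a second use of Lemma~\ref{lem:comp} proves the claim.

By Fubini's theorem and \eqref{eq:b},
\[
\sum_{j\geq1}2^{-j}b(2^j)\geq\int_1^\infty\frac{b(\sigma)}{\sigma^2}\,d\sigma=\int_0^\infty\frac{ds}{\max(1,a(s))}=\infty .
\]
Hence $\sum2^{-k}m_k=\infty$. Summation by parts gives $\sum_{k=1}^j2^{-k}(m_k-m_{k-1})\geq\frac12\sum_{k=1}^j2^{-k}m_k-\frac12m_0$, so $\sum\tau_k=\infty$.

Given $l$, choose $k>l$ with $\tau_{l+1}+\dots+\tau_k\geq T$, and take $y^0=(\psi_k)_+$. Iterating the claim, we find $y(T)\geq\psi_l\geq m_l$ on $B_R$. Since $m_l\to\infty$, the proof is complete.
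\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:gen} and \eqref{eq:aPhi} give (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. If (iii) holds, the contraction estimate $\|y(T)-S(T)y^0\|\leq\int_0^T\|f\|\,dt$ shows that $S(T)L^2(\Omega)$ is bounded. Then (i) follows from Proposition~\ref{ppt:nobound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take $x_0=0$. We construct a subsolution which tends to $-\infty$ on a slowly shrinking sphere. For $\Lambda\geq1$, Fubini's theorem and \eqref{eq:b} give
\[
G:=\int_0^\infty\frac{d\sigma}{\Lambda+b(\sigma)}=\int_0^\infty\frac{a(s)}{(\Lambda+s)^2}\,ds .
\]
By hypothesis $G$ is finite, and it tends to $0$ as $\Lambda\to\infty$. Fix $\Lambda$ so that $c:=2NG/R$ satisfies $cT\leq R/2$. Define $q$ and $P$ on $[0,2R)$ by
\[
\int_0^{q(\rho)}\frac{d\sigma}{\Lambda+b(\sigma)}=\frac GR(\rho-R)_+,\qquad P(\rho)=\int_0^\rho b(q(s))\,ds .
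\]
Both functions are locally Lipschitz and vanish on $[0,R]$. Almost everywhere on $(R,2R)$ we have
\begin{equation}\label{eq:q}
q'=\frac GR(\Lambda+b(q)),\qquad q\leq G(\Lambda+b(q)),
\end{equation}
where the inequality comes from the monotonicity of $b$. As $\rho\to2R$, $q(\rho)\to\infty$. Integrating the equation in \eqref{eq:q} shows that $P(\rho)\to\infty$ too.

For $0\leq t\leq T$ and $|x|+ct<2R$, set $v_0(t,x)=M-c\Lambda t-P(|x|+ct)$. Its flux $A(\nabla v_0)=-q(|x|+ct)\,x/|x|$ is locally Lipschitz and vanishes for $|x|\leq R/2$. By \eqref{eq:q},
\begin{equation}\label{eq:v0}
\partial_tv_0-\dv A(\nabla v_0)=-c(\Lambda+b(q))+q'+\frac{N-1}{|x|}q\leq(\Lambda+b(q))\Big(\frac{(2N-1)G}{R}-c\Big)\leq0 .
\end{equation}

Suppose first that $y^0\geq-k$ and $f\geq-k$ for some $k\geq0$. Lemma~\ref{lem:comp}, applied to $-k(1+t)$, gives $y\geq-\ell$ with $\ell=k(1+T)$. Let $v=\max(v_0,-\ell)$ where $v_0$ is defined, and $v=-\ell$ elsewhere. This function is Lipschitz, nonpositive on $\partial\Omega$, and $v(0)\leq y^0$. At each time, $w=(v-y)_+$ has compact support in $B_{2R-ct}$, where $f=0$, and $v=v_0$ on $\{w>0\}$. So \eqref{eq:v0} implies \eqref{eq:sub}, and $y\geq v$. On $B_{R/2}$ this gives
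\[
y(T)\geq M-c\Lambda T\geq M-\Lambda R/2 .
\]
The constant $L=\Lambda R/2$ does not depend on $k$. In the general case, apply this to $\max(y^0,-k)$ and $\max(f,-k)$, and let $k\to\infty$ with the contraction estimate.
\end{proof}

\section{Conclusion and perspectives}

Under assumption \ref{A}, the condition $\int_1^\infty ds/(sF(s))<\infty$ is exactly what allows one scalar control to steer all solutions of \eqref{eq:main} close to zero in any time. Three questions are not settled here.

The first is whether every nonzero $g$, of arbitrary sign, is enough for the $p$-Laplacian with $p>2$. By Remark~\ref{rem:sign}, a proof would have to use more than \ref{H1}--\ref{H3}.

The second concerns the computation of the control. It reduces to solving $n$ equations on an $n$-dimensional sphere, once for all initial data, but our proof gives no algorithm. We do not know whether the exponents of Theorem~\ref{thm:cost} are optimal.

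The third is the extension to systems, such as the non-Newtonian flows mentioned in \cite{CL}. Lemma~\ref{lem:BU} does not use the order structure, so the main missing step is a substitute for Proposition~\ref{ppt:pulse}.

\end{document}
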